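# Information Loss in the PCA Beyond Densities: Forbidden Values and the Price of Linearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Principal component analysis (PCA) with the sample covariance matrix discards a rotation. For Gaussian data in $\mathbb R^N$ this costs $\binom N2$ information dimensions. We determine which losses are possible for other i.i.d. data as the sample grows. Suppose that the source has a finite logarithmic moment and positive information dimension, and that the relative information loss exists for infinitely many sample sizes. Then the number of lost dimensions converges, and its limit lies between $\dim[F,F]$ and $\dim F$ for a closed connected subgroup $F$ of $SO(N)$. For $N\ge2$, every such value is attained by a bounded source of full information dimension. In $\mathbb R^3$ the possible limits are thus exactly $[0,1]\cup\{3\}$. We also treat reduction to $M\le N/2-1$ outputs observed in white Gaussian noise. For every source, a 1-Lipschitz system conveying $I<\infty$ bits beats the average orthogonal projection by at most $\frac12\log\binom NM+O(\log(2+M+I))$ bits. The leading term is optimal.

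## I. Introduction

PCA is the standard tool for decorrelating data and reducing their dimension. Its information-theoretic study goes back to Linsker [1], who established an optimality property for Gaussian data.

Geiger and Kubin [2] treated the PCA as an input-output system and asked what fraction $l$ of the input information it destroys. They obtained two results. First, for an input with a density, keeping $M$ of $N$ coordinates loses the same fraction whichever rotation is applied beforehand. Second, if the rotation is estimated from $n\ge N$ Gaussian samples and then discarded, the system

$$\underline Y=\hat W^T\underline X \tag{1}$$

loses the fraction $(N-1)/(2n)$, although no coordinate is dropped. They remarked that inputs of non-integer information dimension might be hard to treat. In this work we study both questions without assuming a density.

Our main result concerns (1). Let $d(X)$ be Rényi's information dimension [3] of one sample, so that $D_n=n\,d(X)\,l$ is the number of lost dimensions. Since $d(X)$ can be any number in $[0,N]$, one might expect the large-sample loss to fill $[0,\binom N2]$. For $N\ge3$ it does not. Among sources with a finite logarithmic moment and $d(X)>0$ for which $l$ exists, the possible limits of $D_n$ form the set

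$$\mathcal S_N=\bigcup_F\big[\dim[F,F],\ \dim F\big]. \tag{2}$$

Here $F$ ranges over the closed connected subgroups of $SO(N)$, and $[F,F]$ is the commutator subgroup. For example,

$$\mathcal S_2=[0,1],\qquad \mathcal S_3=[0,1]\cup\{3\},\qquad \mathcal S_4=[0,2]\cup[3,4]\cup\{6\}.$$

The closest earlier results concern the Hausdorff dimension of Borel subgroups. Subgroups of the line can have any dimension in $[0,1]$ [4], whereas dense subgroups of simple or perfect Lie groups cannot have intermediate dimension [5], [6]. In our problem no subgroup is given, and the source need not have any symmetry. We show that an approximate subgroup nevertheless emerges from the posterior distribution of the rotation. This step adapts Arıkan's polarization identity [7], which over finite groups is known to lead to subgroups [8]. We then combine a Balog–Szemerédi–Gowers theorem [9] with a product theorem [6], following the scheme of Bourgain and Gamburd [10].

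Our second result is a finite-precision form of the claim that the choice of rotation does not matter. For $M\le N/2-1$ outputs in white Gaussian noise, it bounds the advantage of any 1-Lipschitz system, linear or not, over a random rotation followed by truncation. Its proof is an entropic version of the energy method for projection theorems [11]. That method gives related statements at the level of dimensions [12], [13], and we obtain the optimal leading term in bits.

Section II collects definitions and tools. Section III proves a general theorem on systems which discard a group element, and Section IV gives toy examples. Sections V and VI treat the PCA with the population and the sample covariance matrix. Section VII discusses the scope of the results.

## II. Relative Information Loss: Definitions and Tools

Logarithms are binary. For a vector or matrix $x$ we write $[x]_k=\lfloor 2^kx\rfloor$, taken entrywise. The sets on which $[\cdot]_k$ is constant are the *cells of level $k$*.

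**Definition 1** ([2], [3]). The information dimension and the relative information loss are

$$d(X)=\lim_{k\to\infty}\frac{H([X]_k)}{k},\qquad l(X\to Y)=\lim_{k\to\infty}\frac{H([X]_k\mid Y)}{H([X]_k)},$$

provided that the limits exist.

A map with Lipschitz constant $\lambda$ increases such quantized entropies by at most $O(\log(2+\lambda))$, uniformly in $k$.

Let the columns $X_1,\dots,X_n$ of $\underline X$ be independent copies of $X\in\mathbb R^N$. In (1), $\hat W$ is an orthogonal matrix of eigenvectors of $\frac1n\underline X\,\underline X^T$, ordered by decreasing eigenvalue. We choose it uniformly among all such matrices. The output then determines the Gram matrix $\underline X^T\underline X$, and its law given $\underline X$ depends only on that matrix. Hence, for $0<d(X)<\infty$,

$$D_n:=n\,d(X)\,l(\underline X\to\underline Y)=\lim_{k\to\infty}\frac1k H\big([\underline X]_k\mid \underline X^T\underline X\big). \tag{3}$$

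If the nonzero eigenvalues are almost surely simple, any other rule for choosing $\hat W$ changes only $N$ signs and gives the same $D_n$.

Throughout, $G$ is a closed subgroup of $O(N)$, equipped with the bi-invariant Frobenius distance and the Haar probability measure $|\cdot|$. A ball of radius $\rho\le1$ has measure comparable to $\rho^{\dim G}$. We write $B(\rho)$ for the ball around the identity $e$, $A^m$ for the $m$-fold product set, and $\mathcal N(A,\rho)$ for the least number of balls of radius $\rho$ covering $A$. A set is *symmetric* if it contains $e$ and is closed under inversion. We define $\mathcal S(G)$ by (2), with $F$ ranging over the closed connected subgroups of $G$.

We need two results from the literature.

**Lemma 1** (Tao [9, Sec. 5]). *There is an absolute constant $C$ with the following property. Let $A,B\subset G$ be nonempty and open, let $K\ge2$, and suppose that $\|1_A*1_B\|_2^2\ge|A|^{3/2}|B|^{3/2}/K$. Then there are a symmetric open set $\Gamma$ and an $x\in G$ such that*

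$$|A\cap x\Gamma|\ge K^{-C}|A|,\qquad |\Gamma^m|\le K^{Cm}|A|^{1/2}|B|^{1/2}\quad(m\ge1).$$

**Lemma 2** (He and de Saxcé [6, Thm. 2]). *Let $S$ be a product of compact connected simple Lie groups $S_i$ with trivial centers. There is a neighborhood $\mathcal U$ of the identity such that for every $\kappa>0$ there is an $\varepsilon>0$ for which the following holds for all small $\delta$. Suppose that $A\subset\mathcal U$ satisfies:*

1. *$\mathcal N(A,\delta)\le\delta^{-\dim S+\kappa}$;*
2. *the projection $A^{(i)}$ of $A$ to each $S_i$ has $\mathcal N(A^{(i)},\rho)\ge\delta^\varepsilon\rho^{-\kappa}$ for all $\rho\ge\delta$;*
3. *$A$ is not contained in the $\delta^\varepsilon$-neighborhood of a proper closed connected subgroup.*

*Then $\mathcal N(A^3,\delta)\ge\delta^{-\varepsilon}\mathcal N(A,\delta)$.*

## III. Information Loss for Systems which Discard a Group Element

Let $G$ act measurably on a standard Borel space, and let $X_1,X_2,\dots$ be i.i.d. in that space. Let $R$ be an independent Haar element of $G$. An observer sees $\underline Z=(RX_1,\dots,RX_n)$ and is left with the uncertainty

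$$f_n(k)=H([R]_k\mid\underline Z).$$

**Theorem 1.** *Suppose that $\liminf_k f_n(k)/k$ and $\limsup_k f_n(k)/k$ tend to the same number $\Delta$ as $n\to\infty$. Then $\Delta\in\mathcal S(G)$.*

Since $f_n(k)$ is nonincreasing in $n$, the hypothesis gives numbers $\epsilon_n\to0$ with

$$\Delta\le\liminf_k\frac{f_n(k)}k\le\limsup_k\frac{f_n(k)}k\le\Delta+\epsilon_n. \tag{4}$$

We prepare the proof with two lemmas. The first says that combining two independent posteriors adds little entropy.

**Lemma 3.** *Let $(R',\underline Z')$ be an independent copy of $(R,\underline Z)$, and let $Q=RR'^{-1}$. Then*

$$H([Q]_k\mid\underline Z,\underline Z')\le2f_n(k)-f_{2n}(k)+O(1).$$

*Proof.* Write $\underline Z=R\underline X$ and $\underline Z'=R'\underline X'$. The element $Q$ is independent of $(R,\underline X,\underline X')$, and $Q\underline Z'=R\underline X'$. Therefore $H([R]_k\mid Q,\underline Z,\underline Z')=f_{2n}(k)$. The pair $([R]_k,[R']_k)$ determines $[Q]_k$ up to $O(1)$ possibilities, so

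$$2f_n(k)\ge H([Q]_k,[R]_k\mid\underline Z,\underline Z')-O(1)\ge H([Q]_k\mid\underline Z,\underline Z')+f_{2n}(k)-O(1).\qquad\blacksquare$$

The second lemma turns the lower bound in (4), which holds on average, into a bound in probability.

**Lemma 4.** *Fix $n$ and $0<\eta\le\Delta$. From $\underline Z$ and independent randomness, form a set $\mathcal L_k\subset G$ covered by $O(2^{(\Delta-\eta)k})$ balls of radius $2^{-k}$. Then $\Pr(R\in\mathcal L_k)\to0$ as $k\to\infty$.*

*Proof.* Suppose that the probability is at least $\theta>0$ for infinitely many $k$. Split $mn$ observations into blocks $R\underline X^{(1)},\dots,R\underline X^{(m)}$ of size $n$, and multiply block $i$ by an independent Haar element $Q_i$. The pairs $(Q_iR,\underline X^{(i)})$ are independent copies of $(R,\underline X)$.

Form the set for each block, multiply it on the left by $Q_i^{-1}$, and take the union. This union misses $R$ with probability at most $(1-\theta)^m$. By Fano's inequality,

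$$f_{mn}(k)\le\big(\Delta-\eta+(1-\theta)^m\dim G\big)k+O(\log 2m)$$

for infinitely many $k$. For large $m$ this contradicts (4). ∎

The object that we extract from the posterior is the following.

**Definition 2.** The group $G$ *carries* $\Delta$ if there are symmetric sets $A_j\subset G$ and scales $\delta_j\to0$ such that

$$\mathcal N(A_j^m,\delta_j^t)=\delta_j^{-\Delta t+o(1)}\qquad\text{for every } m\ge1,\ t\in(0,1]. \tag{5}$$

By monotonicity, the error in (5) is uniform in $t$ for each $m$.

**Proposition 1.** *If $G$ carries $\Delta$, then $\Delta\in\mathcal S(G)$.*

The proof is given in Appendix A.

*Proof of Theorem 1.* We show that $G$ carries $\Delta$.

*Step 1: Concentration.* Let $\alpha(k)$, $\alpha'(k)$ and $\beta(k)$ be the negative logarithms of the conditional probabilities, given $(\underline Z,\underline Z')$, of the realized values of $[R]_k$, $[R']_k$ and $[Q]_k$.

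At most $2^{(\Delta-\eta)k}$ cells have conditional probability at least $2^{-(\Delta-\eta)k}$. Apply Lemma 4 to their union, multiplied on the right by $R'$ in the case of $Q$. For every $\eta>0$, each of the three variables thus exceeds $(\Delta-\eta)k$ with probability tending to one.

They are nonnegative, and by (4) and Lemma 3 their means are at most $(\Delta+2\epsilon_n+o(1))k$. Using $|x|=x+2\max(-x,0)$, we get

$$\limsup_k \mathbb E\,|\alpha(k)/k-\Delta|\le2\epsilon_n,$$

and likewise for $\alpha'$ and $\beta$.

For $j\ge4$ choose $n$ with $\epsilon_n\le j^{-4}$, and then a sufficiently large multiple $k$ of $j$. Consider the $2j+1$ conditions

$$|\alpha(\ell)-\Delta\ell|\le\frac kj,\qquad|\alpha'(\ell)-\Delta\ell|\le\frac kj,\qquad|\beta(k)-\Delta k|\le\frac kj, \tag{6}$$

where $\ell=k/j,2k/j,\dots,k$. By Markov's inequality each fails with probability at most $3j^{-3}$. We can therefore fix a value of $(\underline Z,\underline Z')$ under which they all hold with conditional probability at least $1/2$. Under this conditioning, $R$ and $R'$ are independent.

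Let $A$, $A'$ and $A''$ be the sets of values of $R$, $R'$ and $Q$ that satisfy their respective conditions in (6). They are unions of cells of level $k$. Put $\delta=2^{-k}$ and $v=\delta^{\dim G-\Delta}$. We write $\lessapprox$ and $\approx$ for relations that hold up to factors $\delta^{o(1)}$ as $j\to\infty$, uniformly in $\ell$.

*Step 2: An approximate subgroup.* Every cell of the three sets has conditional probability $\approx\delta^\Delta$. So each set consists of $\approx\delta^{-\Delta}$ cells, and the open neighborhoods $A_\delta$, $A'_\delta$ and $A''_{2\delta}$ have Haar measure $\approx v$.

Moreover, $\gtrapprox\delta^{-2\Delta}$ pairs of cells contain a point $(r,r')\in A\times A'$ with $rr'^{-1}\in A''$. Choose one such point in each pair. The products of the $\delta$-balls around $r$ and $r'$ have bounded overlap, so

$$\int_{A''_{2\delta}}1_{A_\delta}*1_{(A'_\delta)^{-1}}\gtrapprox v^2.$$

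By the Cauchy–Schwarz inequality, the squared $L^2$ norm of this convolution is $\gtrapprox v^3$. Lemma 1 gives a symmetric set $\Gamma$ and an $x\in G$ such that $E=A_\delta\cap x\Gamma$ satisfies $|E|\gtrapprox v$, and $|\Gamma^m|\lessapprox v$ for every fixed $m$.

*Step 3: All scales.* Let $\rho=2^{-\ell}$ for a level $\ell$ in (6). Every cell of level $\ell$ that meets $A$ has conditional probability $\approx\rho^\Delta$. Thus $\mathcal N(A_\delta,\rho)\lessapprox\rho^{-\Delta}$. Also, a ball of radius $2\rho$ meets $\lessapprox(\rho/\delta)^\Delta$ level-$k$ cells of $A$. Hence a ball of radius $\rho$ meets $A_\delta$ in measure $\lessapprox v\rho^\Delta$.

The last bound gives $\mathcal N(\Gamma,\rho)\ge\mathcal N(E,\rho)\gtrapprox\rho^{-\Delta}$.

The covering bound shows that some $\rho$-ball contains a part of $E$ of measure $\gtrapprox v\rho^\Delta$. Multiplying this part on the left by the inverse of one of its points, we obtain $|\Gamma^2\cap B(2\rho)|\gtrapprox v\rho^\Delta$. The translates of this set by a $5\rho$-separated subset of $\Gamma^m$ are disjoint and lie in $\Gamma^{m+2}$. Therefore $\mathcal N(\Gamma^m,\rho)\lessapprox\rho^{-\Delta}$.

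The ratios $\ell/k$ become dense in $(0,1]$, so the sets $\Gamma$ satisfy (5). Proposition 1 completes the proof. ∎

## IV. Toy Examples

Before applying Theorem 1, we compute (3) in three simple cases.

First, let $X$ be bounded with a density, and let $n\ge N$. Given its Gram matrix, $\underline X$ has a density on an orbit of $O(N)$. Hence $D_n=\binom N2$, as in the Gaussian case of [2].

Second, the loss can be fractional. Fix $\gamma\in[0,1]$. Let $\mathcal P_\gamma\subset\mathbb N$ consist of the first $\lfloor(1-\gamma)(2m+1)\rfloor$ integers of each interval $(m^2,(m+1)^2]$. This set has density $1-\gamma$, and $O(\sqrt k)$ of its blocks meet $[1,k]$.

For $\gamma>0$, let $X=(\cos2\pi\Theta,\sin2\pi\Theta)$, where the binary digits of $\Theta$ vanish on $\mathcal P_\gamma$ and are independent fair bits elsewhere. The Gram matrix is a function of the integer differences between corresponding blocks of free digits. In a block of length $\ell$, these differences leave between $\ell-n$ and $\ell$ bits undetermined. Conversely, the Gram matrix, $\Theta_1$ and one further bit determine $\underline X$. Hence $D_n=\gamma$.

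Third, no value in $(0,3)$ is forbidden in $\mathbb R^3$ at a fixed sample size $n\ge2$. Let $X$ be standard Gaussian with probability $p>0$, and a fixed unit vector otherwise. The norms reveal which samples are Gaussian. Three dimensions are lost if all are, none if none is, and one otherwise. So

$$D_n=1+2p^n-(1-p)^n.$$

As $p$ varies this takes every value in $(0,3]$, but its limit as $n\to\infty$ is $1$ or $3$.

## V. PCA with Population Covariance Matrix

PCA with a known covariance matrix, followed by truncation, is a 1-Lipschitz map to $\mathbb R^M$. We compare all such maps at once with a blind choice of rotation. For a system $g:\mathbb R^N\to\mathbb R^M$ and a noise level $\sigma>0$, let

$$I_g=I(X;\,g(X)+\sigma V),$$

where $V$ is an independent standard Gaussian vector. Let $H_2$ denote the binary entropy function.

**Theorem 2.** *Let $N\ge2M+2$, let $X$ have any distribution on $\mathbb R^N$, and let $g$ be 1-Lipschitz with $I_g<\infty$. If $P$ consists of the first $M$ rows of a Haar orthogonal matrix, then*

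$$I_g\le\mathbb E_P\,I_P+\frac N2H_2\!\left(\frac MN\right)+2\log(1+I_g)+3. \tag{7}$$

*With probability at least $1-\epsilon$, the same bound holds with $I_P+\log(1/\epsilon)$ in place of $\mathbb E_P\,I_P$.*

By Stirling's formula, $\frac N2H_2(M/N)=\frac12\log\binom NM+O(\log 2M)$. This term is at most half a bit per input coordinate.

*Proof.* By scaling we take $\sigma=1$. Let $Y=g(X)+V$ have law $q$, and let $\imath(x)\ge0$ be the relative entropy of the law of $g(x)+V$ with respect to $q$. Put $T=\lfloor\imath(X)\rfloor$ and $p_t=\Pr(T=t)$. Then $I_g-1\le\mathbb ET\le I_g$. Since the geometric law maximizes entropy for a given mean, $H(T)\le\log(1+I_g)+\log e$.

Consider an event $\mathcal E=\{T=t,\ |X-x|\le r\}$ of positive probability, and let $q_{\mathcal E}$ be the law of $Y$ given $\mathcal E$. On $\mathcal E$ we have $|g(X)-g(x)|\le r$, and $q_{\mathcal E}\le q/\Pr(\mathcal E)$. The capacity bound for the Gaussian channel gives

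$$t\le\mathbb E[\imath(X)\mid\mathcal E]=I(X;Y\mid\mathcal E)+D(q_{\mathcal E}\|q)\le\frac M2\log\Big(1+\frac{r^2}M\Big)-\log\Pr(\mathcal E).$$

Let $X',X''$ be independent, each with the law of $X$ given $T=t$, and put $J=(1+|X'-X''|^2/M)^{-M/2}$. The last display shows that $\Pr(J\ge s)\le2^{-t}/(p_ts)$ for $0<s\le1$. Therefore

$$\mathbb EJ\le2^{-t}+\int_{2^{-t}}^1\frac{2^{-t}}{p_ts}\,ds\le\frac{2^{-t}(1+t)}{p_t}. \tag{8}$$

For a fixed vector $w$ of length $r>0$, the vector $Pw$ has the density

$$c\,r^{-M}\Big(1-\frac{|u|^2}{r^2}\Big)_+^{(N-M-2)/2},\qquad c=\frac{\Gamma(N/2)}{\pi^{M/2}\,\Gamma((N-M)/2)}.$$

As $N\ge2M+2$, this is at most $c\,r^{-M}e^{-M|u|^2/(2r^2)}$. If $\varphi$ is the density of $V$, it follows that for every $z$,

$$\mathbb E_P\,\varphi(z+Pw)\le c\,(M+r^2)^{-M/2}. \tag{9}$$

By continuity this holds for $r=0$ as well.

Put $\Xi_t(P)=\mathbb E\,\varphi(V+P(X'-X''))$, with $P$ fixed. By (8) and (9), its mean is at most $b_t=cM^{-M/2}2^{-t}(1+t)/p_t$. Jensen's inequality bounds the differential entropy by $h(PX'+V)\ge-\log\Xi_t(P)$. Since $T$ is a function of $X$,

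$$I_P\ge I(X;PX+V\mid T)\ge-\sum_tp_t\log b_t-\frac M2\log(2\pi e)-\log\xi(P),$$

where $\xi=\sum_tp_t\Xi_t/b_t$ has mean at most one. Inserting the bounds on $\mathbb ET$ and $H(T)$ yields

$$I_P\ge I_g-2\log(1+I_g)-3-\log\big[c\,(2\pi e/M)^{M/2}\big]-\log\xi(P).$$

Integrating $(\ln\Gamma)'(x)\le\ln x$ from $(N-M)/2$ to $N/2$ gives $\log[c\,(2\pi e/M)^{M/2}]\le\frac N2H_2(M/N)$. Jensen's and Markov's inequalities, applied to $\xi$, prove the two claims. ∎

The leading term cannot be improved, even if the linear system is optimized for the source.

**Proposition 2.** *For all $M<N$ there are a bounded source, a noise level and a 1-Lipschitz system $g$ with $I_g=O(M^2\log N)$, such that every linear 1-Lipschitz system $B$ satisfies*

$$I_g\ge I_B+\tfrac12\log\tbinom NM-O(1).$$

*The implied constants are absolute.*

*Proof.* Let $X$ be uniform on $K=\binom NM$ unit cubes of dimension $M$, one parallel to each coordinate $M$-plane. Map them isometrically onto disjoint cubes in $\mathbb R^M$. If the original cubes are far enough apart, this map is 1-Lipschitz, and Kirszbraun's theorem extends it to $\mathbb R^N$. Then $h(g(X)+\sigma V)\ge\log K$.

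The $M\times M$ submatrices $B_i$ of $B$ satisfy $\sum_i\det(B_i)^2\le1$ by the Cauchy–Binet formula. Hence $\sum_i|\det B_i|\le\sqrt K$. Let $\tau=\lceil|V|\rceil$. It has bounded entropy, since $\operatorname{Var}|V|\le1$.

Given $\tau$, the output $BX+\sigma V$ lies in a union of translates of the $K$ zonotopes $B_i[0,1]^M+[0,2\sigma\tau]^M$. The volume of a zonotope is the sum of the absolute determinants of all $M$-subsets of its generators. For $\sigma\le1/2$ this gives

$$h(BX+\sigma V)\le H(\tau)+\log\big(\sqrt K+2K4^M\sigma\,\mathbb E\tau^M\big).$$

For $\sigma=N^{-CM}$ with a large absolute constant $C$, the right side is $\frac12\log K+O(1)$. Finally, $I_g\le\log K+\frac M2\log(1+\sigma^{-2})=O(M^2\log N)$. ∎

## VI. PCA with Sample Covariance Matrix

We now return to (1) and state the main result.

**Theorem 3.** *Let $N\ge2$.*

*(a) Let $\mathbb E\log(1+|X|)<\infty$ and $d(X)>0$. Suppose that $l(\underline X\to\underline Y)$ exists for all $n$ in an infinite set. Then $D_n$ converges along this set, and its limit $\Delta$ belongs to $\mathcal S_N$.*

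*(b) For every $\Delta\in\mathcal S_N$ there is a bounded source with $d(X)=N$ such that*

$$l(\underline X\to\underline Y)=\frac{\Delta}{nN}\qquad\text{for all } n\ge N.$$

*Proof.* Part (b) is proved in Appendix B.

For (a), we may replace $\mathbb R^N$ by the smallest subspace that contains $X$ almost surely. This does not change (3), and $\mathcal S_{N'}\subset\mathcal S_N$ for $N'\le N$. Then $\pi_n=\Pr(\operatorname{rank}\underline X<N)$ tends to zero.

Take $G=O(N)$ in Section III. The matrix $\underline Z=R\underline X$ determines the Gram matrix, and its law given $\underline X$ depends only on that matrix. So we may condition on $\underline Z$ in (3).

Given $\underline Z=z$, the matrix $\underline X=R^Tz$ is a $\|z\|$-Lipschitz function of $R$. The moment assumption thus gives

$$H([\underline X]_k\mid\underline Z)\le f_n(k)+O(1).$$

If $z$ has rank $N$, this function is bi-Lipschitz. The quantity

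$$\frac1k\big(H([R]_k\mid\underline Z=z)-H([\underline X]_k\mid\underline Z=z)\big)$$

then tends to zero. For every $z$ it is at most $\dim G+O(1/k)$. By the reverse Fatou lemma,

$$D_n\le\liminf_k\frac{f_n(k)}k\le\limsup_k\frac{f_n(k)}k\le D_n+\pi_n\dim G.$$

The two middle terms are nonincreasing in $n$. They therefore have a common limit $\Delta$, which is also the limit of $D_n$. Theorem 1 gives $\Delta\in\mathcal S(O(N))=\mathcal S_N$. ∎

In particular, the Gaussian value is unstable for $N\ge3$, $N\ne4$. An arbitrarily small deficit in the dimension of the source's direction lowers the limiting loss by at least $N-1$ dimensions.

**Corollary 1.** *Under the assumptions of Theorem 3(a), let $N\ge3$ and $N\ne4$. Then either $\Delta=\binom N2$ or $\Delta\le\binom{N-1}2$. The second case holds if $X\ne0$ almost surely and $d(X/|X|)<N-1$.*

*Proof.* For these $N$, proper closed subgroups of $SO(N)$ have dimension at most $\binom{N-1}2$ [14], and $SO(N)$ is its own commutator subgroup. This gives the dichotomy.

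For the last claim we may assume that $X$ is not confined to a proper subspace. Given $RX_1$ and $[X_1/|X_1|]_k$, the rotation lies within $O(2^{-k})$ of a known coset of a conjugate of $O(N-1)$. Hence

$$f_1(k)\le H([X/|X|]_k)+\tbinom{N-1}2k+O(1).$$

By (4), $\Delta<N-1+\binom{N-1}2=\binom N2$. ∎

## VII. Discussion

For inputs with a density and piecewise submersions, [2] expresses the loss as $1-d(\underline Y)/d(\underline X)$. Theorem 3(b) shows that full information dimension is not enough for this identity. The rows of $\underline Y$ are orthogonal, so for $n\ge N$ the output has dimension at most $nN-\binom N2$. Yet the choice $\Delta=0$ gives a source with $d(\underline X)=nN$ and no relative information loss.

The two main results have different scopes. Theorem 3 uses the definition of [2], in which the output is known exactly, and the sources in Appendix B rely on this by storing information in sparse digits of their norm. Part (a) assumes that the loss exists and gives no rate of convergence. By the third example of Section IV, no rate can hold uniformly over sources.

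Theorem 2 holds at every noise level and needs no limits to exist. We have not determined the best coefficient of its logarithmic term, nor treated $M>N/2-1$.

## VIII. Conclusion

Under a logarithmic moment condition, and whenever the relative information loss exists for a source of positive dimension, we have determined the possible large-sample losses of the PCA. The commutative part of a group of rotations can be lost in any fraction, while its semisimple part counts in full. For reduction to at most $N/2-1$ outputs in Gaussian noise, we have also found the leading term of the largest advantage that a 1-Lipschitz system can have over a random projection.

## Appendix A: Proof of Proposition 1

Three operations preserve (5).

- *Restriction.* Let $\psi$ be a continuous homomorphism to a compact Lie group. Suppose that $\psi(A_j)$ is covered by $\delta_j^{-o(1)}$ balls of radius $r_j$. Then $A_j$ is covered by as many left translates of $A_j^2\cap\psi^{-1}(B(2r_j))$, so these symmetric sets satisfy (5).
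- *Coarsening.* We may replace $\delta_j$ by $\delta_j^c$ for fixed $c\in(0,1]$. Given any numbers $c_i\in(0,1]$, we may also use the scales $\delta_{j_i}^{c_i}$ if $j_i$ grows fast enough.
- *Descent.* Suppose that $A_j$ lies within $O(\delta_j)$ of a conjugate of a fixed closed subgroup $F$. Conjugate $A_j$, and take the points of $F$ within $C\delta_j$ of the result. Their $m$-fold product is within Hausdorff distance $O_m(\delta_j)$ of that of the conjugate. So $F$ carries $\Delta$.

Let $F$ be a closed subgroup of $G$ of least dimension that carries $\Delta$. Restriction with respect to the map onto the finite group of components lets us assume that $F$ is connected. Clearly $\Delta\le\dim F$.

Suppose that $\Delta<\dim[F,F]$. Let $\psi:F\to S$ be the quotient by the center. Then $S$ is a product of simple groups $S_i$ as in Lemma 2, and $\dim S=\dim[F,F]$. Let $\psi_i:F\to S_i$ be the components of $\psi$. By restriction with a fixed radius, we may assume that $\psi(A_j)\subset\mathcal U$. We verify the hypotheses of Lemma 2 for $\psi(A_j)$.

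The functions

$$t\mapsto\frac{\log\mathcal N(\psi_i(A_j),\delta_j^t)}{\log(1/\delta_j)}$$

are nondecreasing, and Lipschitz up to an error $o(1)$. Along a subsequence they converge uniformly on $[0,1]$ to functions $\phi_i$.

Suppose that $\inf_{t>0}\phi_i(t)/t=0$ for some $i$. After coarsening along values of $t$ that approach this infimum, $\psi_i(A_j)$ is covered by $\delta_j^{-o(1)}$ balls of radius $\delta_j$. Restriction then produces sets within $O(\delta_j)$ of $\ker\psi_i$. By descent this kernel carries $\Delta$, contradicting minimality.

Hence $\phi_i(t)\ge\kappa t$ for all $i$ and $t$, with some $0<\kappa<\dim S-\Delta$. Let $\varepsilon$ be given by Lemma 2. Its first two hypotheses hold for large $j$.

For the third, consider a proper closed connected subgroup of $S$, with commutator subgroup $L$. It is contained in $LT$, where $T$ is a maximal torus of the centralizer of $L$. The group $LT$ is still proper, because $S$ is semisimple. There are finitely many conjugacy classes of connected semisimple subgroups $L$ [15], and hence of the groups $LT$.

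If the third hypothesis fails infinitely often, then along a subsequence $A_j$ lies within $O(\delta_j^\varepsilon)$ of conjugates of one fixed group $\psi^{-1}(LT)$. Coarsening and descent again contradict minimality.

Lemma 2 thus applies for large $j$. Dropping the index, we have

$$\mathcal N(\psi(A^3),\delta)\ge\delta^{-\varepsilon}\,\mathcal N(\psi(A),\delta).$$

Put $E=A^2\cap\psi^{-1}(B(2\delta))$. Covering $A$ by translates of $E$ gives

$$\mathcal N(A,\delta)\le\mathcal N(\psi(A),\delta)\,\mathcal N(E,\delta).$$

Translating $E$ by elements of $A^3$ whose images are $C\delta$-separated gives

$$\mathcal N(\psi(A^3),\delta)\,\mathcal N(E,\delta)=O\big(\mathcal N(A^5,\delta)\big).$$

Together these yield $\mathcal N(A,\delta)=O(\delta^\varepsilon\mathcal N(A^5,\delta))$, which contradicts (5). So $\dim[F,F]\le\Delta\le\dim F$. ∎

## Appendix B: Proof of Theorem 3(b)

Fix $F$, and put $L=[F,F]$ and $r=\dim F-\dim L$. Write $\Delta=\dim L+\gamma r$ with $\gamma\in[0,1]$. Let $\zeta$ identify $\mathbb T^r=\mathbb R^r/\mathbb Z^r$ with the identity component of the center of $F$. Then $(a,\theta)\mapsto a\zeta(\theta)$ is a finite covering $L\times\mathbb T^r\to F$. Either factor may be trivial.

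Each sample will be a vector rotated by a random element $h$ of $F$, with a label written into its norm. The labels are designed so that the inner product of two samples reveals $h_1^{-1}h_2$, while $\Delta$ dimensions of $h_1$ stay hidden. The hiding uses the following masks.

**Lemma 5.** *For every $k$ and $\eta>0$ there is a finitely supported law on $L$ with the following property. Let $U,U'$ have this law and let $O$ be Haar on $L$, all independent. Then the joint law of $[UO]_k$ and $(O,U^{-1}U')$ is within $\eta$, in total variation, of the product of its marginals.*

*Proof.* Take a finite symmetric set generating a dense subgroup of $L$. Let $U$ and $U'$ be products of $\tau$ and $\tau'$ independent uniform elements of this set, where $\tau,\tau'$ are independent and uniform on $\{1,\dots,m\}$.

We can write $U^{-1}=g_1\cdots g_\tau$ and $U^{-1}U'=g_1\cdots g_{\tau+\tau'}$, with i.i.d. letters $g_i$ independent of $(\tau,\tau')$. Condition on $O$, on all letters, and on $\tau+\tau'$. Then $\tau$ is uniform on an interval whose length tends to infinity in probability as $m\to\infty$.

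The conditional law of $[UO]_k$ is the empirical law of $[g_i^{-1}\cdots g_1^{-1}O]_k$ over that interval. This random walk is stationary and ergodic, because its steps generate a dense subgroup. The mean ergodic theorem proves the claim for large $m$. ∎

**Parameters.** Let $A$ be Haar on $L$. Starting from $k_1=1$, we choose $k_1<k_1'<k_2<\cdots$ as follows. Given $k_s$:

1. Take the mask law of stage $s$ from Lemma 5, with $k=k_s$ and $\eta=2^{-s}$.
2. Let $\mathcal B_s$ be the finite set of matrices $a^{-1}a'\zeta(\beta)$, with $a,a'$ in the support of this law and $\beta\in2^{-k_s}\mathbb Z^r$. For independent uniform unit vectors $V,V'$, the numbers $\langle V,bV'\rangle$, $b\in\mathcal B_s$, are almost surely distinct. Choose $k_s'>k_s$ so that they are $s2^{-k_s'}$-separated with probability at least $1-2^{-s}$.
3. Choose $k_{s+1}\ge(s+1)k_s'$ so that, for a mask $U$, the value $[U^{-1}Au]_{k_s'}$ can be guessed from $([A]_{k_{s+1}},U,u)$ with error probability at most $2^{-s}$. We require this for $u=e$ and for an independent Haar element $u$. It is possible by martingale convergence.

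**The source.** Let $\Theta$ be uniform on $\mathbb T^r$, and let $V$ be uniform on the unit sphere. Let $U_s$ be a mask of stage $s$, and *mark* stage $s$ with probability $s^{-1/2}$. All these choices, and $A$, are independent. The *label* consists of:

- the vector $V$ and the marks;
- the binary digits of the coordinates of $\Theta$ at the positions in $\mathcal P_\gamma$ (see Section IV);
- for each marked $s$, the digits of $\Theta$ at the positions in $(k_s,k_s']$, and the value $[U_s^{-1}A]_{k_s'}$.

Encode the label as a bit sequence. Let $\varrho\in[1,2]$ have this sequence as its binary digits at the square positions, and independent fair digits elsewhere. Set

$$X=\varrho\,hV,\qquad h=A\zeta(\Theta).$$

The direction $hV$ is uniform, and $H([\varrho]_k\mid hV)\ge k-\sqrt k$. Hence $d(X)=N$. We fix $n\ge N$, index the samples by $i$, and show that $D_n=\Delta$.

**What the output reveals.** The Gram matrix determines all norms, and thus all labels. Suppose that samples $i\neq j$ both mark stage $s$. Write $\Theta_i=\beta_i+\vartheta_i$, where $\beta_i$ consists of the first $k_s$ digits. Then

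$$h_i=U_{i,s}\zeta(\beta_i)\,c_i,\qquad c_i=U_{i,s}^{-1}A_i\zeta(\vartheta_i),$$

and the label determines $c_i$ up to $O(2^{-k_s'})$.

The known number $\langle h_iV_i,h_jV_j\rangle$ equals $\langle c_iV_i,b\,c_jV_j\rangle$, where $b=c_ih_i^{-1}h_jc_j^{-1}\in\mathcal B_s$. The vectors $c_iV_i$ and $c_jV_j$ are independent and uniform. By choice 2 and the Borel–Cantelli lemma, this number identifies $b$ at all sufficiently late jointly marked stages. It then gives $h_i^{-1}h_j$ up to $O(2^{-k_s'})$. Since $\sum s^{-1}=\infty$, there are almost surely infinitely many such stages.

Thus the Gram matrix determines the $\varrho_i$ and the $h_1^{-1}h_i$, and conversely it is a function of them. At a cost of $O(1)$ bits we may also condition on

$$u=(A_1^{-1}A_i)_i\qquad\text{and}\qquad w=(\Theta_i-\Theta_1)_i.$$

Given these data, $\underline X$ is $h_1$ times a known matrix, almost surely of rank $N$. So it is a finite-to-one, locally bi-Lipschitz function of $(A_1,\Theta_1)$. By dominated convergence and the independence of the two parts,

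$$H([\underline X]_k\mid\underline X^T\underline X)=H([\Theta_1]_k\mid w,\text{labels})+H([A_1]_k\mid u,\text{labels})+o(k). \tag{10}$$

Let $k_s\le k<k_{s+1}$. Since $\sum s^{-3/2}<\infty$, with probability $1-o(1)$ no sample marks stage $s$, and no three samples mark the same later stage. Other configurations contribute $o(k)$ to (10), so we fix such a configuration of marks. The stages before $s$ disclose $O(k/s)=o(k)$ bits in total, and we may ignore them.

**The torus part.** The digits of $\Theta_1$ in $\mathcal P_\gamma$ are known, so the first term in (10) is at most $\gamma rk+o(k)$.

For the lower bound, condition on $w$ and on all digits of $\Theta_1$ that lie in $\mathcal P_\gamma$ or beyond position $k$. This leaves $\gamma rk+o(k)$ fair bits. It determines all digits of the other $\Theta_i$ beyond position $k$, including those disclosed at later stages. Their digits in $\mathcal P_\gamma\cap[1,k]$ are determined by one carry bit for each block, coordinate and sample, which is $O(\sqrt k)$ bits in total. So the first term equals $\gamma rk+o(k)$.

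**The semisimple part.** For $t>s$, let $\Omega_t$ collect the at most two values $[U_{i,t}^{-1}A_1u_i]_{k_t'}$ disclosed at stage $t$. Let $\Omega_t^*$ be formed in the same way, with $A_1$ replaced by a fresh independent Haar element for each $t$. Fix a last stage $m$, and let $\eta_t$ be the total variation distance between the laws of

$$([A_1]_{k_t},u,\Omega_t,\dots,\Omega_m)\qquad\text{and}\qquad([A_1]_{k_t},u,\Omega_t^*,\dots,\Omega_m^*).$$

We bound $\eta_t$ in two steps.

First, by choice 3, $\Omega_t$ agrees with a function of $[A_1]_{k_{t+1}}$, $u$ and the masks of stage $t$, except with probability $2\cdot2^{-t}$. Replacing $\Omega_{t+1},\dots,\Omega_m$ by their starred versions therefore costs at most $\eta_{t+1}+4\cdot2^{-t}$.

Second, if samples $i$ and $j$ mark stage $t$, put $O=U_{i,t}^{-1}A_1$. This element is Haar and independent of the masks and of $u$. We have $A_1=U_{i,t}O$, and $\Omega_t$ is a function of $(O,U_{i,t}^{-1}U_{j,t},u)$. By choice 1, replacing $\Omega_t$ by $\Omega_t^*$ costs at most $2^{-t}$. The same bound holds if fewer samples mark the stage.

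Hence $\eta_t\le\eta_{t+1}+5\cdot2^{-t}$. As $\eta_{m+1}=0$, we get $\eta_{s+1}\le5\cdot2^{-s}$, uniformly in $m$.

The variable $[A_1]_k$ is a function of $[A_1]_{k_{s+1}}$. It takes $2^{O(k)}$ values and is independent of $u$ and the starred variables. By continuity of conditional entropy, its mutual information with $(u,\Omega_{s+1},\dots,\Omega_m)$ is $O(2^{-s}k+1)=o(k)$. Letting $m\to\infty$, the second term in (10) equals $k\dim L+o(k)$.

Altogether, $D_n=\dim L+\gamma r=\Delta$. ∎
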